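# A Short Proof for the One-Dimensional Geometric Fitting Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Imai's theorem that $O(n\log n)$ time suffices for the problem

$$\min \sum_{j=1}^{m}\sum_{i\in I_j}|x_j-a_i| \qquad \text{s.t. } x_1\le x_2\le\cdots\le x_m,$$

where $a_1,\dots,a_n$ are real numbers and $I_1,\dots,I_m$ partition $\{1,\dots,n\}$. The algorithm is a small variant of a known one that uses a single heap. Its validity is proved by adding up $2n$ evident inequalities, each of which is tight for the output. The proof uses no medians, convexity or dynamic programming.

## 1. Introduction

Let $a_1,\dots,a_n$ be real numbers, not necessarily distinct, and let $I_1,\dots,I_m$ be a partition of $\{1,\dots,n\}$ into nonempty sets. Our subject is the problem

$$\begin{aligned}&\min\ F(x)=\sum_{j=1}^{m}\sum_{i\in I_j}|x_j-a_i|\\ &\text{s.t. } x_1\le x_2\le\cdots\le x_m.\end{aligned}\tag{P}$$

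It arises in VLSI layout and is known in statistics as $L_1$ isotonic regression. The basic case is $I_j=\{j\}$.

Imai [2, Theorem 4.1] solved (P) in $O(n\log n)$ time by merging adjacent sets and tracking their medians with mergeable heaps. For the validity of the underlying merging method, he refers to Ohmura et al. [3]. Ahuja and Orlin [1] and Stout [6] obtain the same bound by repeatedly splitting the range of values. That approach needs a lemma showing that each split is consistent with an optimum solution.

The simplest treatment known to us, and the closest to this paper, is that of Rote [5], stated for singleton sets with weights. The method is called the *slope trick* in programming contests [4]. It needs only one heap and a backward scan, but its justification has several steps:

- set up a recurrence for the optimum cost of a prefix as a function of its last variable;
- prove by induction that these functions are convex and piecewise linear;
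- determine how their breakpoints and slopes change, and check that the heap represents them;
- trace an optimum solution back through the recurrence.

We keep that algorithm, apart from handling a whole set at a time and recording the last deleted value instead of the remaining maximum. Our contribution is the proof, which replaces all four steps by one inequality for each heap entry. It involves no auxiliary optimization problem, and ties and sets of arbitrary size need no separate treatment.

Exhibiting a lower bound together with a solution that attains it is the usual pattern of linear programming duality. It is also contest folklore that the dual of the basic case is a stock trading problem solved by the same kind of heap loop ("Buy Low Sell High", a problem also treated in [4]). We need neither the dual program nor a duality theorem, and we have not found the direct argument of Section 4 in the literature.

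## 2. Preliminaries

The only outside result we use is that a binary heap with at most $N$ entries supports insertion and deletion of a maximum in $O(\log N)$ time (see [7]). As usual, comparing two input numbers takes constant time.

Put $A=\sum_{i=1}^n a_i$. Since $|x-a|=a+x-2\min(x,a)$, the objective function is

$$F(x)=A+\sum_{j=1}^m |I_j|\,x_j-2\sum_{j=1}^m\sum_{i\in I_j}\min(x_j,a_i).\tag{1}$$

The algorithm mirrors this formula. It makes two insertions for each $a_i$ and $|I_j|$ deletions for each $x_j$.

## 3. Incremental Algorithm

Start with an empty heap. For $j=1,\dots,m$, *stage $j$* consists of two steps.

1. For each $i\in I_j$, insert two copies of $a_i$.
2. Delete a maximum $|I_j|$ times, and let $p_j$ be the last value deleted.

After stage $m$, output

$$z_j=\min(p_j,p_{j+1},\dots,p_m)\qquad(j=1,\dots,m).$$

Step 2 is always possible, because step 1 has just inserted $2|I_j|$ copies. Ties are broken arbitrarily. Clearly $z_1\le\cdots\le z_m$, so $z$ is feasible.

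As an illustration, take the example of [2] with each $a_i$ replaced by its rank.

| $j$ | $a_i\ (i\in I_j)$ | deleted | heap after stage $j$ | $p_j$ | $z_j$ |
|---|---|---|---|---|---|
| 1 | 4, 5, 7 | 7, 7, 5 | 4, 4, 5 | 5 | 5 |
| 2 | 8 | 8 | 4, 4, 5, 8 | 8 | 6 |
| 3 | 9 | 9 | 4, 4, 5, 8, 9 | 9 | 6 |
| 4 | 1, 6 | 9, 8 | 1, 1, 4, 4, 5, 6, 6 | 8 | 6 |
| 5 | 2, 3 | 6, 6 | 1, 1, 2, 2, 3, 3, 4, 4, 5 | 6 | 6 |

The data sum to 45, the final heap sums to 25, and $F(z)=20$ is their difference.

## 4. Validity and Time Complexity

Let $R$ be the sum of the copies left in the heap after stage $m$.

**Lemma 4.1.** Every feasible $x$ satisfies $F(x)\ge A-R$, and equality holds for $x=z$.

*Proof.* Consider a copy with value $a$, inserted in stage $j$. Every feasible $x$ satisfies

$$\min(x_j,a)\ \le\ \begin{cases}x_k&\text{if the copy is deleted in stage }k,\\ a&\text{if the copy is never deleted,}\end{cases}\tag{2}$$

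because $k\ge j$ in the first case. Exactly $|I_k|$ copies are deleted in stage $k$, so the sum of (2) over all $2n$ copies is

$$2\sum_{j=1}^m\sum_{i\in I_j}\min(x_j,a_i)\ \le\ \sum_{k=1}^m|I_k|\,x_k+R.$$

By (1), this says that $F(x)\ge A-R$.

It remains to check that (2) is an equality for $x=z$. Since only maxima are deleted, $a\le p_l$ if the copy is in the heap at the end of stage $l$, and $p_k\le a$ if it is deleted in stage $k$.

- If the copy is deleted in stage $k$, then $z_k\le p_k\le a$, and $a\le p_l$ for $j\le l<k$. Hence $z_j=\min(p_j,\dots,p_{k-1},z_k)=z_k\le a$, and so $\min(z_j,a)=z_k$.
- If the copy is never deleted, then $a\le p_l$ for $j\le l\le m$. Hence $a\le z_j$, and so $\min(z_j,a)=a$. $\square$

Thus $z$ is an optimum solution. The algorithm makes $2n$ insertions and $n$ deletions on a heap with at most $2n$ entries. It then obtains $z$ in $O(m)$ time from $z_m=p_m$ and $z_j=\min(p_j,z_{j+1})$. As $m\le n$, we have proved Imai's theorem.

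**Theorem 4.1.** For arbitrary real $a_1,\dots,a_n$ and any partition $I_1,\dots,I_m$ of $\{1,\dots,n\}$, the algorithm of Section 3 finds an optimum solution of (P) in $O(n\log n)$ worst-case time. $\square$

## 5. Concluding Remarks

The proof also shows which optimum is found. Any optimum solution $x$ must make every inequality (2) tight. For the last copy deleted in stage $k$, this gives $x_k\le p_k$. Hence $x_j\le x_k\le p_k$ for all $k\ge j$, that is, $x_j\le z_j$. So $z$ is the componentwise largest optimum solution. The smallest one, which corresponds to the use of lower medians in [2], is obtained by negating the data, reversing the order of the sets, and undoing both changes in the output.

The same argument covers the weighted objective of [5], with terms $w_i|x_j-a_i|$ and $w_i>0$. Insert $a_i$ as one entry of mass $2w_i$. In stage $j$, remove total mass $\sum_{i\in I_j}w_i$ from the top of the heap, splitting at most one entry, and let $p_j$ be the last value removed. The entries end up in at most $n+m$ pieces, which take the place of the copies. Summing (2) with the masses of the pieces as coefficients gives the weighted lower bound, and the check of equality is unchanged. With unit-cost arithmetic, the time is still $O(n\log n)$.

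We do not address the question, raised in [2], of whether (P) admits a linear-time algorithm.

## References

[1] R. K. Ahuja and J. B. Orlin: A Fast Scaling Algorithm for Minimizing Separable Convex Functions Subject to Chain Constraints. *Operations Research*, Vol. 49, 2001, pp. 784–789.

[2] H. Imai: One-Dimensional Geometric Fitting Problem of Two Corresponding Sets of Points. *SIGAL 18-5*, IPSJ, 1990.

[3] M. Ohmura, K. Yokoyama, S. Wakabayashi, J. Miyao and N. Yoshida: On Improvement of VLSI Module Placement Based on Critical Nets (in Japanese). *COMP88-52*, IEICE, 1988. Cited as described in [2].

[4] B. Qi: Slope Trick. *USACO Guide*, https://usaco.guide/adv/slope. See also the Codeforces tutorial by zscoder cited there.

[5] G. Rote: Isotonic Regression by Dynamic Programming. In *2nd Symposium on Simplicity in Algorithms (SOSA 2019)*, OASIcs, Vol. 69, 2019, pp. 1:1–1:18.

[6] Q. F. Stout: Isotonic Regression via Partitioning. *Algorithmica*, Vol. 66, 2013, pp. 93–112.

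[7] R. E. Tarjan: *Data Structures and Network Algorithms.* SIAM, Philadelphia, 1983.
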